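# The Cost of Approximate Controllability for Fractional Systems of Order $q\in\,]1,2[$: A Doubly Exponential Law in the Wave Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of approximate controls for ${}^cD^qz=-\mathcal Az+Bu$, $1<q<2$. The spaces are reflexive, $B$ is bounded, and $\mathcal A=\mathcal D^2$, where $\mathcal D$ is invertible and $i\mathcal D$ generates a bounded group. Let $T$ be the time that the wave system ($q=2$) needs to reach a given target within $\varepsilon$. For all but countably many $\varepsilon$, the cost in time $a$ stays bounded as $q\to2$ if $a>T$, and equals $\exp\big((T/a+o(1))^{2/(2-q)}\big)$ if $a<T<\infty$. This holds for the position, and also for position and velocity together. For the Dirichlet Laplacian on a smooth bounded domain, controlled from any nonempty open subset that is not dense, we prove upper and lower bounds that are uniform in the order, the accuracy and bounded time horizons. The bounds that include the velocity require $q\ge q_0>3/2$. We deduce a convergence rate for the Gramian feedback of semilinear systems with bounded nonlinear and nonlocal terms.

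**AMS:** 93B05, 93B07, 35R11, 47D09, 35B25.

## 1. Introduction

Fractional equations of order $q\in(1,2)$ describe waves in lossy media and interpolate between the heat and wave equations [17]. These two equations respond very differently to a localized control. The first is approximately controllable in any time, while the second needs a minimal time fixed by the geometry.

Approximate controllability at the intermediate orders has been widely studied. Keyantuo and Warma [11] treated interior controls, and Loreti, Sforza and Yamamoto [15] proved the associated uniqueness property without geometric conditions. Arora, Mohan and Dabas [2] considered semilinear systems in Banach spaces. Approximate control is the natural notion here, because memory prevents control to rest [16]. Recently, Aberqi, Ech-chaffani and Karite [1] studied the system

$$
\begin{cases}
{}^cD^qz(t)=-\mathcal Az(t)+f\Big(t,z(t),\displaystyle\int_0^tg(t,s,z(s))\,ds\Big)+Bu(t),\quad t\in J=[0,a],\\
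z(0)+\phi(z)=z_0,\qquad z'(0)+\psi(z)=z_1,
\end{cases}\tag{1.1}
$$

by comparison with its linear part

$$
{}^cD^qz=-\mathcal Az+Bu,\qquad z(0)=z'(0)=0. \tag{1.2}
$$

In their example, $-\mathcal A$ generates a classical cosine family, so the same operator defines a system at the excluded endpoint $q=2$. This raises a question that qualitative theorems cannot answer. If control is possible in any time for every $q<2$, how large are the controls, and how does the minimal time reappear at $q=2$?

The cost of approximate control is known for the heat equation [9, 20] and the wave equation [12, 13]. Singular limits in a coefficient have also been studied [7, 14]. We know of no corresponding result for the fractional order. Our answer is expressed through

$$
\Lambda_q(\ell,a)=\Big(\frac{\ell}{a^{q/2}}\Big)^{\frac2{2-q}}
$$

and has three parts.

1. **An exact law** (Theorem 1). In the Banach space setting of Section 2, fix a target position, or a target position and velocity. Let $T$ be the time that the wave system needs to reach it within $\varepsilon$. For all but countably many $\varepsilon$, the cost stays bounded as $q\to2$ if $a>T$, and
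$$\lim_{q\to2^-}\frac{2-q}{2}\,\log\log(\text{cost})=\log\frac Ta\qquad\text{if }a<T.$$

2. **Uniform bounds** (Theorem 2). Consider the Dirichlet Laplacian on a smooth bounded domain, and let $L>0$ be the largest distance to the open control region. For targets with one extra derivative, small $\varepsilon$ and bounded $a$, the logarithm of the cost is $O(\Lambda_q(\ell,a)+1/\varepsilon)$, uniformly in $q$. Any $\ell>L$ is allowed for the position. Any $\ell>2L$ is allowed for position and velocity, when $q\ge q_0>3/2$. The thresholds $L$ and $2L$ and the powers of $a$ and $\varepsilon$ are optimal.

3. **The nonlocal problem** (Theorem 3). In the same geometric setting, with bounded nonlinear terms and bounded contractive nonlocal terms, we give a convergence rate for the feedback used in [1], and a lower bound on all controls that approach a large target.

We use Bazhlekova's subordination principle [4, 21], and the scale $\Lambda_q$ is that of the tail of Mainardi's kernel [17]. Passing control estimates between wave and diffusion equations is the idea of transmutation [8, 18]. The wave estimate and the Gaussian frequency cutoffs come from Laurent and Léautaud [12].

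The main difficulty is that subordination does not carry the pair (position, velocity) to a wave. We overcome it with Bessel functions of index $1/q$. They are familiar from extension problems for fractional powers [6, 10], and our use of them in Lemma 4 is inspired by Bennewitz's proof of the local Borg–Marchenko theorem [5].

Section 2 collects definitions and known facts. Section 3 contains the main results, and an example follows.

## 2. Preliminaries

Throughout, $Z$ and $U$ are complex reflexive Banach spaces and $B:U\to Z$ is bounded. We assume that $\mathcal A=\mathcal D^2$, where $\mathcal D$ is invertible and $i\mathcal D$ generates a bounded $C_0$-group. This covers every positive invertible self-adjoint operator. By M. Riesz's theorem, it also covers the Dirichlet Laplacian on $L^p(0,\pi)$, $1<p<\infty$. Set

$$\nu=q/2,\qquad C(t)=\cos t\mathcal D,\qquad S(t)=\mathcal D^{-1}\sin t\mathcal D,\qquad R(\sigma)=(\sigma^2+\mathcal A)^{-1}.$$

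We fix $a_0>0$ and take $0<a\le a_0$. The letters $M,c$ denote positive constants independent of $q$ and $a$, which may change from line to line. Complex powers are principal. The Laplace transforms of $C$ and $S$ are $\sigma R(\sigma)$ and $R(\sigma)$, so

$$\|\sigma R(\sigma)\|+\|\mathcal DR(\sigma)\|\le M,\qquad \operatorname{Re}\sigma\ge1.\tag{2.1}$$

**Definition 1** ([4, 21]). Let $W_\nu$ be Mainardi's function, the probability density on $(0,\infty)$ whose $k$-th moment is $k!/\Gamma(1+k\nu)$. The fractional cosine, sine and Riemann–Liouville families are

$$C_q(t)=\int_0^\infty W_\nu(x)C(t^\nu x)\,dx,\qquad S_q(t)=\int_0^tC_q(s)\,ds,\qquad P_q(t)=\nu t^{\nu-1}\int_0^\infty xW_\nu(x)S(t^\nu x)\,dx.$$

The Laplace transform of $P_q$ is $(\lambda^q+\mathcal A)^{-1}$, and $S_q$ is the fractional integral of $P_q$ of order $2-q$. We put $P_2=S$.

**Lemma 1.** *For $t>0$ we have $\|C_q(t)\|\le\sup_s\|C(s)\|$ and*
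$$\|P_q(t)\|\le Mt^{q-1},\quad \|\mathcal DP_q(t)\|\le Mt^{\nu-1},\quad \|P_q'(t)\|\le Mt^{q-2},\quad \|\mathcal DS_q(t)\|\le Mt^{1-\nu}.$$

*Proof.* Insert $\|S(s)\|\le Ms$ and $\|C(s)\|+\|\mathcal DS(s)\|\le M$ in Definition 1, differentiating under the integral for $P_q'$. The last bound follows from the bound on $\mathcal DP_q$ by fractional integration. ∎

**Definition 2.** Write $\mathcal F(z)(t)=f(t,z(t),\int_0^tg(t,s,z(s))ds)$. A function $z\in C(J,Z)$ is a mild solution of (1.1) if

$$z(t)=C_q(t)[z_0-\phi(z)]+S_q(t)[z_1-\psi(z)]+\int_0^tP_q(t-s)[\mathcal F(z)(s)+Bu(s)]\,ds.\tag{2.2}$$

We treat two control problems for (1.2), indexed by $j\in\{1,2\}$.

- For $j=1$, let $X_1=Z$, $\mathcal L_{q,a}u=z(a)$ and $Q_1=(1,2)$.
- For $j=2$, let $X_2=D(\mathcal D)\times Z$ with norm $(\|\mathcal Dy_1\|^2+\|y_2\|^2)^{1/2}$. Let $\mathcal L_{q,a}u=(z(a),z'(a))$ and $Q_2=[q_0,2)$, where $q_0\in(3/2,2)$ is fixed.

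We always take $q\in Q_j$ or $q=2$. By Lemma 1, $\mathcal L_{q,a}:L^2(J,U)\to X_j$ is bounded. The restriction $q>3/2$ makes $P_q'$ locally square integrable.

**Definition 3.** For $y\in X_j$ and $\varepsilon>0$, the cost is
$$\mathfrak c_q(a,\varepsilon,y)=\inf\{\|u\|_{L^2(J,U)}:\ \|\mathcal L_{q,a}u-y\|\le\varepsilon\}.$$
With $d_y(\ell)=\operatorname{dist}(y,\operatorname{Ran}\mathcal L_{2,\ell})$, the wave control times are
$$T_-=\inf\{\ell>0:d_y(\ell)\le\varepsilon\},\qquad T_+=\inf\{\ell>0:d_y(\ell)<\varepsilon\}.$$

Here $\inf\emptyset=\infty$. Since $d_y$ is nonincreasing, $T_-=T_+$ for all but countably many $\varepsilon$.

We use bilinear duality and keep the symbols $\mathcal A,\mathcal D,C,S,P_q,R$ for the adjoint operators. Elements of $X_j^*$ are written $v=(v_1,v_0)$. For $j=1$ we have $v_0=0$, and for $j=2$ the norm is $(\|\mathcal D^{-1}v_1\|^2+\|v_0\|^2)^{1/2}$. Up to time reversal, the adjoint of $\mathcal L_{q,a}$ is

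$$(O_qv)(t)=B^*\big(P_q(t)v_1+P_q'(t)v_0\big).$$

We write $\|O_qv\|_a$ for its norm in $L^2(0,a;U^*)$. The Laplace transform of $O_qv$ is $G(\lambda^\nu)$, where

$$G(\sigma)=B^*R(\sigma)\big(v_1+\sigma^{1/\nu}v_0\big).\tag{2.3}$$

Let $\mathcal N_\ell=\{v:O_2v=0\text{ on }[0,\ell]\}$. The Hahn–Banach theorem gives

$$\mathfrak c_q(a,\varepsilon,y)\le H\iff|\langle y,v\rangle|\le H\|O_qv\|_a+\varepsilon\|v\|\quad\text{for all }v\in X_j^*,\tag{2.4}$$

$$d_y(\ell)=\sup\{|\langle y,v\rangle|:\ v\in\mathcal N_\ell,\ \|v\|\le1\}.\tag{2.5}$$

Next we recall some facts on modified Bessel functions [19, Chapter 10]. For $\kappa=1/q\in[1/2,2/3]$ and $r>0$, put

$$\Phi_1(r,\sigma)=\Gamma(1-\kappa)(r\sigma/2)^\kappa I_{-\kappa}(r\sigma),\qquad \Phi_0(r,\sigma)=\Gamma(1-\kappa)(r/2)^\kappa\sigma^{-\kappa}I_\kappa(r\sigma).$$

These are even entire functions of $\sigma$. At $q=2$ they equal $\cosh r\sigma$ and $\sigma^{-1}\sinh r\sigma$. Since $2\kappa=1/\nu$, the connection and Wronskian formulas read

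$$\Phi_1-\sigma^{1/\nu}\Phi_0=\Psi:=\frac2{\Gamma(\kappa)}(r\sigma/2)^\kappa K_\kappa(r\sigma),\tag{2.6}$$

$$\Phi_1\,\partial_r\Phi_0-\Phi_0\,\partial_r\Phi_1=\frac{\Gamma(1-\kappa)}{\Gamma(\kappa)}(r/2)^{2\kappa-1}.\tag{2.7}$$

For fixed $r$, the standard asymptotics give, uniformly in $\kappa$,

$$\begin{aligned}|\Phi_k|+|\partial_r\Phi_k|&\le M(1+|\sigma|)^2e^{r|\operatorname{Re}\sigma|}&&(k=0,1;\ \sigma\in\mathbb C),\\ |\Psi|+|\partial_r\Psi|&\le M|\sigma|^2e^{-r\operatorname{Re}\sigma}&&(\operatorname{Re}\sigma\ge1).\end{aligned}\tag{2.8}$$

Let $\pi_\alpha$ be the probability measure on $(0,1)$ with density proportional to $(1-s^2)^{\alpha-1/2}$. Poisson's integral and the identity $(x^\alpha I_\alpha)'=x^\alpha I_{\alpha-1}$ give

$$\begin{aligned}\Phi_0&=\frac{\Gamma(1-\kappa)}{\Gamma(1+\kappa)}\Big(\frac r2\Big)^{2\kappa}\int_0^1\cosh(r\sigma s)\,d\pi_\kappa(s),\\ \Phi_1&=\Big(1+\frac{r\,\partial_r}{2-2\kappa}\Big)\int_0^1\cosh(r\sigma s)\,d\pi_{1-\kappa}(s).\end{aligned}\tag{2.9}$$

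Finally, we recall Krasnoselskii's theorem. Let $\mathcal G_1$ be a contraction and $\mathcal G_2$ a continuous compact map, both defined on a closed ball of a Banach space. If $\mathcal G_1z+\mathcal G_2w$ lies in the ball whenever $z$ and $w$ do, then $\mathcal G_1+\mathcal G_2$ has a fixed point.

## 3. Main results

### 3.1 Assumptions on data

Theorem 1 needs only the setting of Section 2. The other results use the following assumptions.

**$(\mathcal H_1)$** $\Omega\subset\mathbb R^d$ is smooth, bounded and connected, $Z=U=L^2(\Omega)$, $\mathcal A=-\Delta$ with Dirichlet conditions, and $\mathcal D=\mathcal A^{1/2}$. Moreover $B=\mathbf 1_\omega$, where $\omega\subset\Omega$ is open and nonempty, and
$$L:=\sup_{x\in\Omega}\operatorname{dist}(x,\omega)>0.$$
Distances are measured along paths in $\overline\Omega$.

**$(\mathcal H_2)$** For some $r_0>0$ and all $w\in Z$, we have $\|\mathcal D^{-1}w\|\le M\|B^*S(\cdot)w\|_{L^2(0,r_0;Z)}$.

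**$(\mathcal H_3)$** The map $\mathcal F:C(J,Z)\to L^\infty(J,Z)$ is continuous and has bounded range. The maps $\phi,\psi:C(J,Z)\to Z$ have Lipschitz constants $d_1,d_2$ with $d_1+ad_2<1$. Their ranges are bounded in $H_0^1(\Omega)$ and in $Z$, respectively. Also $z_0\in H^1_0(\Omega)$ and $z_1\in Z$.

Assumption $(\mathcal H_2)$ follows from the geometric control condition in time $2r_0$ [3]. In dimension one it holds for every $r_0>L$.

Without $(\mathcal H_2)$ we use the theorem of Laurent and Léautaud [12, Theorem 1.1], applied to the odd wave $S(t)w$ on $(-r_0,r_0)$. *Under $(\mathcal H_1)$, for every $r_0>L$ there are $M,k_1,\mu_0>0$ such that*

$$\|\mathcal D^{-1}w\|\le Me^{k_1\mu}\|B^*S(\cdot)w\|_{L^2(0,r_0;Z)}+\mu^{-1}\|w\|,\qquad w\in Z,\ \mu\ge\mu_0.\tag{3.1}$$

### 3.2 Estimates for the adjoint system

Let $\|v\|\le1$. We claim that

$$\|G(\sigma)\|\le M|\sigma|\min\big\{1,\ \|O_qv\|_a+e^{-a\operatorname{Re}\sigma^{1/\nu}}\big\},\qquad\operatorname{Re}\sigma\ge1.\tag{3.2}$$

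The bound $M|\sigma|$ follows from (2.1), and it implies the second bound when $\operatorname{Re}\sigma^{1/\nu}<1$. Otherwise $G(\sigma)$ is the Laplace integral of $O_qv$ at $\sigma^{1/\nu}$. Split this integral at $t=a$ and use $\int_0^\infty e^{-t}\|O_qv(t)\|dt\le M$, which follows from Lemma 1. This proves (3.2).

The next lemma shows that a small observation forces $G$ to decay like the transform of a function vanishing on $[0,\ell]$, even when $\ell>a$.

**Lemma 2.** *Let $0<\ell<\ell'$. There are $M,\eta>0$ such that, if $N\ge4\Lambda_q(\ell',a)$, $\|v\|\le1$ and $\|O_qv\|_a\le e^{-N}$, then*
$$\|G(\sigma)\|\le M|\sigma|e^{-\ell\operatorname{Re}\sigma}\qquad\text{for }\operatorname{Re}\sigma\ge1,\ |\sigma|\le\eta N.$$

*Proof.* Put $\rho=\nu N/\ell'$. Since $\nu^{-1/(1-\nu)}\le4$, the assumption on $N$ gives $a\rho^{1/\nu}\ge N$. Write $\sigma=1+\rho\zeta$, with $\zeta$ in the half-disc $\{|\zeta|\le1,\ \operatorname{Re}\zeta\ge0\}$.

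Because $1/\nu\le2$, the function $\operatorname{Re}\sigma^{1/\nu}$ increases under real translations in the right half-plane. Hence $\operatorname{Re}\sigma^{1/\nu}\ge\rho^{1/\nu}\cos(\vartheta/\nu)$ when $\zeta=e^{i\vartheta}$. By (3.2), the subharmonic function $\log\|G(\sigma)/(2M\sigma)\|$ is at most $0$ on the boundary of the half-disc. It is at most $-N\cos(\vartheta/\nu)$ on the arc $|\vartheta|\le\nu\pi/2$.

The Poisson kernel of the half-disc at $e^{i\vartheta}$ is

$$\frac2\pi\,\frac{(1-|\zeta|^2)\operatorname{Re}\zeta\,\cos\vartheta}{|e^{i\vartheta}-\zeta|^2\,|e^{i\vartheta}+\bar\zeta|^2}\ \ge\ \frac2\pi\,\frac{1-|\zeta|}{(1+|\zeta|)^3}\operatorname{Re}\zeta\,\cos\vartheta .$$

On the arc, $\cos\vartheta\ge\cos(\vartheta/\nu)$, and $\frac2\pi\int_{-\nu\pi/2}^{\nu\pi/2}\cos^2(\vartheta/\nu)\,d\vartheta=\nu$. Therefore

$$\log\Big\|\frac{G(\sigma)}{2M\sigma}\Big\|\le-\frac{1-|\zeta|}{(1+|\zeta|)^3}\,\nu N\operatorname{Re}\zeta=-\frac{1-|\zeta|}{(1+|\zeta|)^3}\,\ell'(\operatorname{Re}\sigma-1).$$

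If $|\sigma|\le\eta N$, then $|\zeta|\le2\ell'\eta$. It remains to take $\eta$ small. ∎

We now construct data that are almost invisible. For $r>0$ let
$$\mathcal M_r=\{\chi\in Z^*:\ B^*C(s)\chi=0\text{ for }|s|\le r\}.$$
Call $\chi$ *smooth* if it lies in the domain of every power of $\mathcal A$.

For $\chi\in\mathcal M_r$, the even function $h(s)=B^*R(\sigma)C(s)\chi$ satisfies $h''=\sigma^2h$ on $[-r,r]$. Thus

$$B^*R(\sigma)C(s)\chi=\cosh(\sigma s)\,B^*R(\sigma)\chi,\qquad|s|\le r.\tag{3.3}$$

Also, $\sigma B^*R(\sigma)\chi=\int_r^\infty e^{-\sigma s}B^*C(s)\chi\,ds$. If $\chi$ is smooth, then $\mathcal A\chi\in\mathcal M_r$ and $B^*R(\sigma)\chi=-\sigma^{-2}B^*R(\sigma)\mathcal A\chi$. It follows that

$$\|B^*R(\sigma)\chi\|\le M|\sigma|^{-2k-1}e^{-r\operatorname{Re}\sigma}\|\mathcal A^k\chi\|,\qquad\operatorname{Re}\sigma\ge1,\ k\ge0.\tag{3.4}$$

Finally, for any $v$ and $\tau\ge1$, Laplace inversion and $3\nu\ge3/2$ give

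$$\|O_qv\|_a\le Me^{a\tau}\sup\{|\sigma|^3\|G(\sigma)\|:\ \sigma=\lambda^\nu,\ \operatorname{Re}\lambda=\tau\}.\tag{3.5}$$

On this curve $\operatorname{Re}\sigma\ge\tau^\nu$, by concavity of $\log\cos$. We also have $\operatorname{Re}\sigma\ge|\sigma|\cos(\nu\pi/2)\ge(1-\nu)|\sigma|$.

**Lemma 3.** *Let $\chi\in\mathcal M_r$ be smooth. There are $v^q\in X_j^*$, continuous in $q\in\overline{Q_j}$, such that*
$$\|O_qv^q\|_a\le M\exp\Big(-\frac{1-\nu}e\,\Lambda_q(jr,a)\Big),\qquad q\in Q_j.$$
*For $j=1$ we have $v^q=(\chi,0)$. For $j=2$, the value at $q=2$ is $(C(r)\chi,-S(r)\chi)$.*

*Proof.* For $j=2$ put
$$v^q=\big(\Phi_1(r,i\mathcal D)\chi,\ -\Phi_0(r,i\mathcal D)\chi\big).$$
These vectors are defined by replacing $\cosh(r\sigma s)$ with $C(rs)\chi$ in (2.9). They depend continuously on $q$ and have the stated value at $q=2$. By (3.3) and (2.6),
$$G(\sigma)=(\Phi_1-\sigma^{1/\nu}\Phi_0)\,B^*R(\sigma)\chi=\Psi\,B^*R(\sigma)\chi.$$

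Put $\ell=jr$. For both values of $j$, (3.4) and (2.8) give $|\sigma|^3\|G(\sigma)\|\le Me^{-\ell\operatorname{Re}\sigma}$. Apply (3.5) with $\tau=1+\tau_0$, where $\tau_0=(\nu\ell/a)^{1/(1-\nu)}$. The result follows from
$$a\tau_0-\ell\tau_0^\nu=-(1-\nu)\,\nu^{\nu/(1-\nu)}\Lambda_q(\ell,a),\qquad\nu^{\nu/(1-\nu)}\ge1/e.\qquad∎$$

### 3.3 The wave limit

**Theorem 1.** *In the setting of Section 2, fix $j\in\{1,2\}$, $y\in X_j$ and $a,\varepsilon>0$. Put $E_q=(1-\frac q2)\log\log\big(e+\mathfrak c_q(a,\varepsilon,y)\big)$. Then*
$$\log^+\frac{T_-}a\ \le\ \liminf_{q\to2^-}E_q\ \le\ \limsup_{q\to2^-}E_q\ \le\ \log^+\frac{T_+}a .$$
*In particular, $E_q\to\log^+(T/a)$ when $T_-=T_+=T$. If $a>T_+$, the cost stays bounded as $q\to2^-$.*

*Proof.* We may assume $y\ne0$.

**Step I: upper bound.** Let $T_+<\ell<\ell'$. Suppose that $q_n\to2$, $N_n\to\infty$ and $N_n\ge4\Lambda_{q_n}(\ell',a)$. We claim that

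$$\mathfrak c_{q_n}(a,\varepsilon,y)\le\|y\|e^{N_n}\quad\text{for large }n.\tag{3.6}$$

If not, (2.4) gives, along a subsequence, unit vectors $v^n$ with $\|O_{q_n}v^n\|_a\le e^{-N_n}$ and $|\langle y,v^n\rangle|>\varepsilon$. By reflexivity we may assume $v^n\rightharpoonup v$. Then $\|v\|\le1$ and $|\langle y,v\rangle|\ge\varepsilon$.

For each fixed $\sigma$ with $\operatorname{Re}\sigma\ge1$, Lemma 2 applies for large $n$. Passing to the weak limit, we get
$$\|B^*R(\sigma)(v_1+\sigma v_0)\|\le M|\sigma|e^{-\ell\operatorname{Re}\sigma}.$$
The function on the left is the Laplace transform of $O_2v$. By the Paley–Wiener theorem, $v\in\mathcal N_\ell$. Then (2.5) gives $d_y(\ell)\ge\varepsilon$, which contradicts $\ell>T_+$. This proves (3.6).

For $\ell'>\max(a,T_+)$, take $N_n=4\Lambda_{q_n}(\ell',a)$, which tends to infinity. We obtain $\limsup E_q\le\log(\ell'/a)$, and we let $\ell'$ decrease.

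If $a>T_+$, choose $\ell'<a$. Then $\Lambda_{q_n}(\ell',a)\to0$, so (3.6) holds however slowly $N_n$ tends to infinity. Hence the cost is bounded.

**Step II: approximation of invisible waves.** Let $\ell<\ell'$ and $v\in\mathcal N_{\ell'}$. We show that $v$ is a limit of finite sums of the vectors that Lemma 3 provides at $q=2$, each with $jr>\ell$.

For $j=1$ we have $v_1\in\mathcal M_{\ell'}$. Fix $r\in(\ell,\ell')$. If $\varrho$ is a mollifier with small support, then $\int\varrho(s)C(s)v_1\,ds$ is smooth and close to $v_1$. It lies in $\mathcal M_r$, because $2C(t)C(s)=C(t+s)+C(t-s)$.

For $j=2$, let $w(t)=S(t)v_1+C(t)v_0$, and fix $m$ with $\ell<2m<\ell'$. The flow $v\mapsto(w'(t),w(t))$ is a $C_0$-group on $X_2^*$. Replace $w$ by $\int\varrho(s)w(\cdot+s)\,ds$, with $\varrho$ supported just to the right of $0$. This changes $v$ arbitrarily little, makes the data smooth, and preserves $B^*w=0$ on $[0,2m]$.

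The even and odd parts of $B^*w(m+\cdot)$ vanish on $[-m,m]$. So $\chi_0=w(m)$ and $\chi_1=w'(m)$ belong to $\mathcal M_m$. Now
$$w(t)=S(t-m)\chi_1+\lim_{h\downarrow0}\frac{S(t-m+h)-S(t-m)}h\,\chi_0,$$
and the initial data converge in $X_2^*$. Since $S(t-r)\chi$ has data $(C(r)\chi,-S(r)\chi)$, this proves the assertion, with $r\in\{m,m-h\}$.

**Step III: lower bound.** There is nothing to prove if $T_-\le a$. Let $a<\ell<\ell'<T_-$. By (2.5), some $v\in\mathcal N_{\ell'}$ satisfies $|\langle y,v\rangle|>\varepsilon\|v\|$. By Step II and Lemma 3, for $q$ near $2$ there are vectors $v^q$ with
$$|\langle y,v^q\rangle|-\varepsilon\|v^q\|\ge c,\qquad\|O_qv^q\|_a\le Me^{-(1-\nu)\Lambda_q(\ell,a)/e}.$$
By (2.4), $\mathfrak c_q(a,\varepsilon,y)\ge c\,e^{(1-\nu)\Lambda_q(\ell,a)/e}$. Since $(1-\nu)\log(1-\nu)\to0$, we get $\liminf E_q\ge\log(\ell/a)$. Finally, let $\ell\uparrow T_-$. ∎

### 3.4 Uniform cost of approximate controllability

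Assume $(\mathcal H_1)$. Letting $\mathcal D$ act componentwise, define
$$\mathcal C_q(a,\varepsilon)=\sup\{\mathfrak c_q(a,\varepsilon,y):\ \|\mathcal Dy\|_{X_j}\le1\}.$$
For $j=1$, this is the cost of reaching the unit ball of $H_0^1(\Omega)$ within $\varepsilon$ in $L^2(\Omega)$. By (2.4), $\mathcal C_q(a,\varepsilon)$ is the least $H$ such that

$$\|\mathcal D^{-1}v\|\le H\|O_qv\|_a+\varepsilon\|v\|\quad\text{for all }v\in X_j^*.\tag{3.7}$$

By density, it suffices to verify (3.7) for finite sums of eigenfunctions. The next lemma converts a bound on $G$ into a bound on an actual wave.

**Lemma 4.** *Let $0<r_0<r$, $\gamma=(r-r_0)/2$ and $H>0$. There are $k_0,M$ with the following property, and $k_0$ does not depend on $H$. Let $\mu,b\ge1$ satisfy $n:=\mu+b\le\gamma\mu^2$. Let $v\in X_j^*$ be a finite sum of eigenfunctions with $\|v\|=1$ and*

$$\|G(\sigma)\|\le H|\sigma|e^{-jrb}\qquad\text{for }\operatorname{Re}\sigma=b,\ |\operatorname{Im}\sigma|\le k_0n.\tag{3.8}$$

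*Then there is $\tilde w\in Z$ such that*

- *(a) $\|B^*S(s)\tilde w\|\le Mn^4e^{-\gamma b}$ for $0\le s\le r_0$;*
- *(b) $\|\tilde w\|\le4\mu\|\mathcal D^{-1}\tilde w\|+Mn^2e^{-2\gamma\mu^2/n}$;*
- *(c) $\|\mathcal D^{-1}v\|\le M\mu^3\|\mathcal D^{-1}\tilde w\|+1/\mu$.*

*Proof.* Choose $k_0\ge4$ with $\gamma k_0^2\ge16r$. For $j=1$, put $w=v_1$ and $V=G$. For $j=2$, we use two pairs $(w,V)$. The first is
$$w=\Phi_0(r,i\mathcal D)v_1+\Phi_1(r,i\mathcal D)v_0,$$
$$V(\sigma)=B^*R(\sigma)\big(\Phi_0v_1+\Phi_1v_0\big)=\Phi_0\,G(\sigma)+\Psi\,B^*R(\sigma)v_0,$$
where the last equality follows from (2.6). The second pair is the derivative of the first with respect to $r$.

In all cases, (2.8), (2.1) and (3.8) give $\|V(\sigma)\|\le M|\sigma|^3e^{-rb}$ on the segment in (3.8). On the whole line $\operatorname{Re}\sigma=b$, (3.2) gives $\|V(\sigma)\|\le M|\sigma|^3e^{rb}$. Moreover $\|\mathcal D^{-3}w\|\le M$.

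Consider the even entire function
$$F(\xi)=\Big(\frac\gamma{\pi n}\Big)^{1/2}\int_{-2\mu}^{2\mu}e^{-\gamma(\xi-x)^2/n}\,dx.$$
For real $\xi$ we have $0\le F\le1$ and $|F(\xi\pm ib)|\le e^{\gamma b}F(\xi)$. The Gaussian tail bound gives
$$F(\xi)\ge\tfrac12\quad(|\xi|\le\mu),\qquad F(\xi)\le e^{-\gamma\xi^2/(4n)}\quad(|\xi|\ge4\mu).$$

Let $h$ be even, entire and polynomially bounded on vertical strips. For $\xi>0$, the residue theorem in the strip $|\operatorname{Re}\sigma|\le b$, applied to an odd integrand, gives
$$\frac{\sin s\xi}\xi F(\xi)h(i\xi)=\frac1{\pi i}\int_{\operatorname{Re}\sigma=b}\frac{\sinh(\sigma s)F(i\sigma)h(\sigma)}{\sigma^2+\xi^2}\,d\sigma.$$
Applying this to each eigenfunction, we obtain
$$B^*S(s)F(\mathcal D)w=\frac1{\pi i}\int_{\operatorname{Re}\sigma=b}\sinh(\sigma s)F(i\sigma)V(\sigma)\,d\sigma.$$

Split the integral at $|\operatorname{Im}\sigma|=k_0n$. For $0\le s\le r_0$, its norm is at most
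$$Mn^4e^{(r_0+\gamma)b}\big(e^{-rb}+e^{rb-\gamma k_0^2n/8}\big)\le Mn^4e^{-\gamma b}.$$
So $\tilde w=F(\mathcal D)w$ satisfies (a). Splitting its spectrum at $4\mu$ and using $\|\mathcal D^{-3}w\|\le M$ gives (b).

For $j=2$, select the pair with the larger value of $\|\mathcal D^{-1}\tilde w\|$. Let $\Pi$ be the spectral projection of $\mathcal D$ on $[0,\mu]$. Each $w$ satisfies $\|\Pi w\|\le2\mu\|\mathcal D^{-1}\tilde w\|$.

For $j=2$, consider the matrix that sends $v$ to the two vectors $w$. On $[0,\mu]$ its entries are $O(\mu^2)$, and by (2.7) its determinant is bounded away from zero. Thus, for both values of $j$, $\|\Pi v\|\le M\mu^3\|\mathcal D^{-1}\tilde w\|$. Since $\|\mathcal D^{-1}(I-\Pi)v\|\le1/\mu$, (c) follows. ∎

**Theorem 2.** *Assume $(\mathcal H_1)$. Let $j\in\{1,2\}$ and $0<\ell_-<jL<\ell_+$. There are $c,M,\varepsilon_0>0$ such that, for all $q\in Q_j$, $0<a\le a_0$ and $0<\varepsilon\le\varepsilon_0$,*

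$$c\Big[\Lambda_q(\ell_-,a)+\frac{2-q}\varepsilon\Big]-M\log\frac1\varepsilon\ \le\ \log\mathcal C_q(a,\varepsilon)\ \le\ M\Big[\Lambda_q(\ell_+,a)+\frac1\varepsilon\Big].\tag{3.9}$$

*If also $(\mathcal H_2)$ holds with $jr_0<\ell_+$, then*

$$\log\mathcal C_q(a,\varepsilon)\le M\Big[\Lambda_q(\ell_+,a)+\frac{2-q}\varepsilon+\log\frac1\varepsilon\Big].\tag{3.10}$$

*Proof.* Suppose that every unit vector $v$ that is a finite sum of eigenfunctions satisfies

$$\|O_qv\|_a\le e^{-N}\ \Longrightarrow\ \|\mathcal D^{-1}v\|\le\varepsilon.\tag{3.11}$$

Then (3.7) gives $\mathcal C_q(a,\varepsilon)\le\|\mathcal D^{-1}\|e^N$. We prove both upper bounds in this way, with $\mu=2/\varepsilon$ and $\varepsilon_0$ small.

**Step I: the general upper bound.** Choose $L<r_0<r<\ell_+/j$, and take $k_1$ from (3.1). Let $\eta$ be given by Lemma 2 for the lengths $jr<\ell_+$. With the notation of Lemma 4, set
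$$b=(8k_1+1)\mu/\gamma,\qquad N=4\Lambda_q(\ell_+,a)+(k_0+1)n/\eta.$$
If $\|O_qv\|_a\le e^{-N}$, Lemma 2 gives (3.8). Apply (3.1) to $\tilde w$ with parameter $8\mu$. By (a) and (b),
$$\|\mathcal D^{-1}\tilde w\|\le Mn^4e^{-\mu}+\tfrac12\|\mathcal D^{-1}\tilde w\|+Mn^2e^{-2\gamma\mu^2/n}.$$
Since $n$ is a fixed multiple of $\mu$, we get $\|\mathcal D^{-1}\tilde w\|\le Me^{-c\mu}$. By (c), $\|\mathcal D^{-1}v\|\le2/\mu=\varepsilon$. This proves (3.11).

**Step II: the upper bound under $(\mathcal H_2)$.** Choose $r_0<r<\ell_+/j$. Put $\delta=1/\nu-1\le2-q$ and
$$b=k_2\big[\Lambda_q(\ell_+,a)+\delta\mu+\log\mu\big],$$
where $k_2$ is a large constant. If $b>\mu$, Step I already gives (3.10). So assume $b\le\mu$.

On the segment in (3.8) we have $|\sigma|\le(2k_0+1)\mu$. For $k_2$ large, this gives $b-\frac\pi2\delta|\sigma|\ge jrb/\ell_+$. For $k_2$ large we also have $b\ge\Lambda_q(\ell_+,a)/\ell_+$, which means $ab^\delta\ge\ell_+$. Since $\cos((1+\delta)\vartheta)\ge\cos\vartheta-\pi\delta/2$ for $|\vartheta|\le\pi/2$,
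$$a\operatorname{Re}\sigma^{1/\nu}\ge a|\sigma|^\delta\Big(b-\frac\pi2\delta|\sigma|\Big)\ge jrb.$$

Take $N=jrb$. If $\|O_qv\|_a\le e^{-N}$, then (3.2) gives (3.8). By $(\mathcal H_2)$, (a) and (c),
$$\|\mathcal D^{-1}v\|\le M\mu^7e^{-\gamma b}+1/\mu\le\varepsilon,$$
provided $\gamma k_2\ge9$. This proves (3.11), and hence (3.10).

**Step III: the lower bound in time.** Choose $\ell_-/j<r<L$, and $\chi\in C_c^\infty(\{\operatorname{dist}(\cdot,\omega)>r\})$ with $\|\chi\|=1$. By finite speed of propagation, $\chi\in\mathcal M_r$.

The vectors $v^q$ of Lemma 3 are nonzero, because $\Phi_0$ and $\Phi_1$ have no common zero by (2.7). By continuity on the compact set $\overline{Q_j}$, we have $\|\mathcal D^{-1}v^q\|-\varepsilon\|v^q\|\ge c$ for small $\varepsilon$. Moreover
$$(1-\nu)\Lambda_q(jr,a)=(1-\nu)(jr/\ell_-)^{1/(1-\nu)}\Lambda_q(\ell_-,a)\ge\log(jr/\ell_-)\,\Lambda_q(\ell_-,a).$$
So (3.7) and Lemma 3 give $\log\mathcal C_q(a,\varepsilon)\ge c\Lambda_q(\ell_-,a)-M$.

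**Step IV: the lower bound in accuracy.** Keep $\chi$ and $r$, and now put $\mu=1/(4\varepsilon)$. The function $\chi_\mu=e^{i\mu x_1}\chi$ lies in $\mathcal M_r$. It satisfies $\|(\mathcal A-\mu^2)\chi_\mu\|\le M\mu$, so $\|(\mathcal D-\mu)\chi_\mu\|\le M$. Let
$$m=\Big\lfloor\frac{r\mu}{2\pi}\Big\rfloor,\qquad v_1=\sin^{2m}\Big(\frac{\pi\mathcal D}{2\mu}\Big)\chi_\mu,\qquad v=(v_1,0).$$

For real $\xi$ we have $0\le1-\sin^{2m}(\frac{\pi\xi}{2\mu})\le\frac{\pi\sqrt m}{2\mu}|\xi-\mu|$. Hence $\|v_1\|\le1$ and $\|v_1-\chi_\mu\|\le M\mu^{-1/2}$. Testing against $\chi_\mu$ gives $\|\mathcal D^{-1}v_1\|\ge1/(2\mu)$. Using also $\|\mathcal D^{-1}v_1\|^2\le\|\mathcal D^{-2}v_1\|\,\|v_1\|$, we find for both values of $j$ that
$$\|\mathcal D^{-1}v\|\ge2\varepsilon\|v\|,\qquad\|v\|\ge c\varepsilon.$$

The vector $v_1$ is a linear combination of vectors $C(s)\chi_\mu$ with $0\le s\le r/2$. By (3.3) and (3.4),
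$$|\sigma|^3\|G(\sigma)\|\le M\mu^2\Big|\sinh\frac{\pi\sigma}{2\mu}\Big|^{2m}e^{-r\operatorname{Re}\sigma}.$$

Consider the curve in (3.5) with $\tau=1$. Where $|\sigma|\le\mu/2$, the right side is at most $M\mu^2e^{-c\mu}$, since $\sinh(\pi/4)<1$. Elsewhere it is at most $M\mu^2e^{-r\operatorname{Re}\sigma/2}\le M\mu^2e^{-r(1-\nu)\mu/4}$. Therefore (3.5) and (3.7) give
$$\mathcal C_q(a,\varepsilon)\ge c\,\varepsilon^4e^{c(2-q)/\varepsilon}.$$
Averaging the logarithm of this bound with the bound of Step III completes the proof. ∎

**Remark 1.** For fixed $q\in Q_j$ and small $\varepsilon$, (3.9) gives
$$\log\mathcal C_q(a,\varepsilon)\asymp a^{-q/(2-q)}+\varepsilon^{-1}.$$
Estimate (3.10) can fail without $(\mathcal H_2)$. In a disc with $\overline\omega\subset\Omega$, the whispering gallery eigenfunctions of frequency $\mu$ are $O(e^{-c\mu})$ on $\omega$. Inserting them in (3.7) gives $\log\mathcal C_q\ge c/\varepsilon$ along a sequence $\varepsilon\to0$, uniformly in $q$.

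### 3.5 The system with nonlocal conditions

Take $j=1$ and fix $a$. Write $\mathcal L=\mathcal L_{q,a}$, and let $\mathcal L^*$ be its Hilbert space adjoint. Let $\mathcal R(z)$ be the right side of (2.2) at $t=a$ with $u=0$. For a target $z_d$ and $\beta>0$, the feedback of [1] is

$$u_\beta=\mathcal L^*(\beta I+\mathcal L\mathcal L^*)^{-1}\big(z_d-\mathcal R(z)\big).\tag{3.12}$$

Under $(\mathcal H_1)$ and $(\mathcal H_3)$, Lemma 1 gives a constant $R_0$, independent of $q$ and $z$, such that $\|\mathcal R(z)\|+\|\mathcal D\mathcal R(z)\|\le R_0$.

**Theorem 3.** *Assume $(\mathcal H_1)$ and $(\mathcal H_3)$, and let $z_d\in H_0^1(\Omega)$. The following hold for $1<q<2$, with constants independent of $q$ and $\beta$.*

*(i) For every $\beta>0$, system (1.1) with the feedback (3.12) has a mild solution. If $\ell_+>L$, every such solution satisfies*
$$\|z(a)-z_d\|\le\frac M{\log(1/\beta)}\qquad\text{whenever}\quad\log\frac1\beta\ge M\big(1+\Lambda_q(\ell_+,a)\big).$$

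*(ii) Let $\ell,\varepsilon>0$ satisfy $\|z_d\|_{L^2(\{\operatorname{dist}(\cdot,\omega)>\ell\})}>R_0+\varepsilon$. If a control $u$ admits a mild solution with $\|z(a)-z_d\|\le\varepsilon$, then*
$$\|u\|_{L^2(J,U)}\ge c\exp\Big(\frac{2-q}{2e}\,\Lambda_q(\ell,a)\Big).$$

*Proof.* (i) Let $\mathcal G_1z$ be the first two terms of (2.2), and let $\mathcal G_2z$ be the integral term with $u=u_\beta$. Since $\|C_q(t)\|\le1$ and $\|S_q(t)\|\le a$, the map $\mathcal G_1$ is a contraction.

For fixed $\beta$, the map $z\mapsto\mathcal F(z)+Bu_\beta$ is continuous and has bounded range in $L^\infty(J,Z)$. By Lemma 1, the range of $\mathcal G_2$ is bounded in $L^\infty(J,H_0^1)$ and uniformly Lipschitz in time with values in $Z$. So $\mathcal G_2$ is continuous and compact. Both maps have bounded range, and Krasnoselskii's theorem applies on a large ball.

For a fixed point $z$, put $y=z_d-\mathcal R(z)$, so that $\|\mathcal Dy\|\le M$. The control $u_\beta$ minimizes $\|\mathcal Lu-y\|^2+\beta\|u\|^2$. Hence, for every $\varepsilon>0$,
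$$\|z(a)-z_d\|=\|\mathcal Lu_\beta-y\|\le M\big(\varepsilon+\sqrt\beta\,\mathcal C_q(a,\varepsilon)\big).$$
Let $M_1$ be the constant in the upper bound (3.9). Put $N=\log(1/\beta)$ and $\varepsilon=8M_1/N$. If $N\ge8M_1(\Lambda_q(\ell_+,a)+1/\varepsilon_0)$, then $\mathcal C_q(a,\varepsilon)\le e^{N/4}$. The error is then at most $M(\varepsilon+e^{-N/4})\le M/N$.

(ii) Choose a unit vector $\chi\in C_c^\infty(\{\operatorname{dist}(\cdot,\omega)>\ell\})$ with $|\langle z_d,\chi\rangle|>R_0+\varepsilon$. Since $\|\mathcal Lu-z_d\|\le R_0+\varepsilon$, we have
$$c\le|\langle\mathcal Lu,\chi\rangle|\le\|u\|\,\|O_q(\chi,0)\|_a.$$
Lemma 3 gives the conclusion. ∎

## Example

Let $\Omega=(0,\pi)$ and $J=[0,1]$, as in [1], and let the control act on $\omega=(0,1)$. Then $L=\pi-1$ and $\Lambda_q(\ell,1)=\ell^{2/(2-q)}$.

First consider the linear system in $Z=U=L^p(0,\pi)$, $1<p<\infty$, with target position $y\equiv1$. For $\ell\le L$, d'Alembert's formula shows that $\mathcal M_\ell$ consists of the functions vanishing on $(0,1+\ell)$. Hence $d_y(\ell)=(\pi-1-\ell)^{1/p}$. For $\varepsilon^p<\pi-2$, Theorem 1 gives

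$$\mathfrak c_q(1,\varepsilon,y)=\exp\Big[\big(\pi-1-\varepsilon^p+o(1)\big)^{2/(2-q)}\Big],\qquad q\to2^-.$$

Now let $p=2$, and consider the nonlinearity of [1] with Dirichlet conditions:

$${}^cD^qz=z_{xx}+\frac{e^{-t}|z|}{(3+e^t)(1+|z|)}+\int_0^t\frac{e^s\,ds}{\sqrt2+|z(s,x)|}+\mathbf 1_\omega u.$$

With $e_1=\sqrt{2/\pi}\,\sin x$ and finitely many times $t_i\in J$, take

$$\phi(z)=\sum_i\alpha_i\tanh(\|z(t_i)\|)\,e_1,\qquad\psi(z)=\sum_i\gamma_i\tanh(\|z(t_i)\|)\,e_1,\qquad\sum_i(|\alpha_i|+|\gamma_i|)<1.$$

Then $(\mathcal H_3)$ holds for $z_0\in H_0^1$ and $z_1\in L^2$. Let $z_d\in H_0^1$ and $\ell_+>\pi-1$. By Theorem 3(i), the feedback reaches $z_d$ within $M/\log(1/\beta)$ as soon as $\log(1/\beta)\ge M\ell_+^{2/(2-q)}$. Since $\|u_\beta\|\le M\beta^{-1/2}$, part (ii) shows that no number smaller than $\pi-1$ can serve as the threshold for all targets.

## Conclusion

The minimal control time of the wave system governs the cost at orders close to $2$. Above that time the cost stays bounded. Below it the cost grows doubly exponentially, at a rate determined by the ratio of the two times. For the Dirichlet Laplacian we also obtained the optimal powers of the horizon and the accuracy, with no geometric control condition.

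We have not determined the exact growth at the critical horizon $a=T$. Boundary controls, and the unbounded nonlocal terms allowed in [1], are not covered.

## References

1. A. Aberqi, Z. Ech-chaffani, T. Karite, Approximate controllability of fractional differential systems with nonlocal conditions of order $q\in]1,2[$, arXiv preprint, November 2024.
2. S. Arora, M. T. Mohan, J. Dabas, Approximate controllability of non-instantaneous impulsive fractional evolution equations of order $1<\alpha<2$ with state-dependent delay in Banach spaces, arXiv:2106.15122.
3. C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* 30 (1992).
4. E. Bazhlekova, *Fractional Evolution Equations in Banach Spaces*, Ph.D. thesis, Eindhoven, 2001.
5. C. Bennewitz, A proof of the local Borg–Marchenko theorem, *Comm. Math. Phys.* 218 (2001).
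6. L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, *Comm. Partial Differential Equations* 32 (2007).
7. J.-M. Coron, S. Guerrero, Singular optimal control: a linear 1-D parabolic–hyperbolic example, *Asymptot. Anal.* 44 (2005).
8. S. Ervedoza, E. Zuazua, Sharp observability estimates for heat equations, *Arch. Ration. Mech. Anal.* 202 (2011).
9. E. Fernández-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, *Adv. Differential Equations* 5 (2000).
10. M. Kemppainen, P. Sjögren, J. L. Torrea, Wave extension problem for the fractional Laplacian, *Discrete Contin. Dyn. Syst.* 35 (2015).
11. V. Keyantuo, M. Warma, On the interior approximate controllability for fractional wave equations, *Discrete Contin. Dyn. Syst.* 36 (2016).
12. C. Laurent, M. Léautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, *J. Eur. Math. Soc.* 21 (2019).
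13. G. Lebeau, Contrôle analytique I: estimations a priori, *Duke Math. J.* 68 (1992).
14. A. López, X. Zhang, E. Zuazua, Null controllability of the heat equation as singular limit of the exact controllability of dissipative wave equations, *J. Math. Pures Appl.* 79 (2000).
15. P. Loreti, D. Sforza, M. Yamamoto, Uniqueness of solution to boundary value problems for time-fractional wave equations, arXiv:2304.07518.
16. Q. Lü, E. Zuazua, On the lack of controllability of fractional in time ODE and PDE, *Math. Control Signals Systems* 28 (2016).
17. F. Mainardi, *Fractional Calculus and Waves in Linear Viscoelasticity*, Imperial College Press, 2010.
18. L. Miller, The control transmutation method and the cost of fast controls, *SIAM J. Control Optim.* 45 (2006).
19. F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.
20. K.-D. Phung, Note on the cost of the approximate controllability for the heat equation with potential, *J. Math. Anal. Appl.* 295 (2004).
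21. Y. Zhou, J. W. He, New results on controllability of fractional evolution systems with order $\alpha\in(1,2)$, *Evol. Equ. Control Theory* 10 (2021).
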